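# Minimum shift design and fixed-charge flow have polynomial inapproximability unless FPT = W[1]

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum shift design problem (MSD) asks for the fewest shifts, out of a given family, with which a staffing demand can be met. It is a special case of the minimum edge-cost flow problem (MECF), also known as fixed-charge flow. We prove that, for some constant $c>0$, neither problem has a polynomial-time $N^c$-approximation unless FPT = W[1], where $N$ is the input length. For MSD this holds with a single day, no cyclicity and a demand that can be met exactly, the family of shifts being arbitrary. The same bound holds for fixed-charge transportation and for single-pair capacitated network design in undirected graphs. The published lower bounds were logarithmic for MSD and subpolynomial for MECF. Our reduction uses neither Label Cover nor the PCP theorem. It shows that capacities and fixed charges can force a flow to carry a hidden permutation, and it turns this permutation into a reliable memory that holds more bits than the name of a vertex.

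## 1 Introduction

In the minimum shift design problem, a day is divided into timeslots, each with a required number of workers. A family of time intervals, the *shifts*, is given. One assigns workers to shifts so that the deviation from the requirements is minimum and, subject to this, as few shifts as possible are used.

[Di Gaspero *et al.*, 2007] related this problem to the minimum edge-cost flow problem ([ND32] in [Garey and Johnson, 1979]). In MECF each edge of a directed network has a capacity and a cost, and the cost is paid once if the edge carries any flow. The goal is a cheapest maximum flow. They showed that single-day MSD with zero deviation is equivalent to the following special case, called UDIF:

1. The network is acyclic.
2. Edges at the source or the sink have cost 0 and arbitrary capacities.
3. All other edges have cost 1 and infinite capacity.

They proved that UDIF, and hence MSD, is NP-hard to approximate within a logarithmic factor. This left open whether shift design admits a polylogarithmic ratio, or at least the ratio $N^\epsilon$ for every $\epsilon>0$. The second question has remained open even for general MECF.

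We answer both questions negatively, assuming FPT ≠ W[1]. This is the assumption that $k$-Clique on $n$ vertices has no algorithm with running time $f(k)\,n^{O(1)}$. The weaker assumption FPT ≠ W[SAT] also suffices. The conclusion concerns ordinary polynomial-time algorithms, and the flow instances have no parameter. We do not prove NP-hardness, and our exponent is very small.

The proof views a cheap flow in a layered network as a random path whose entropy in each layer is almost prescribed. A vertex of the path has a name of $O(\log n)$ bits, whereas a clique takes $k\log n$ bits to describe. We let the name contain two vectors. Three consecutive layers force one vector to be essentially a rearrangement of the other, under a permutation that varies little over the flow. This permutation can hold far more information than the vectors do, and we store the clique in it. Every use of this memory may corrupt a small part of it, so an expander code keeps the errors from accumulating.

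### Related work

**Flow-related work:** MECF can be approximated within the flow value [Krumke *et al.*, 1998], and within about the size of the largest bond [Carr *et al.*, 2000]. Reductions from Label Cover exclude the ratio $2^{\log^{1-\epsilon}N}$ unless NP has quasi-polynomial algorithms [Even *et al.*, 2002; Chakrabarty *et al.*, 2011]. The same holds in undirected graphs [Chakrabarty *et al.*, 2013].

A polynomial bound by that route needs the sliding scale conjecture for two queries. The known Label Cover bounds stay at $N^{o(1)}$ even under exponential-time hypotheses; see [Dinur and Manurangsi, 2018]. We use no such hypothesis (for their current status see [Brunner *et al.*, 2026]).

**Work on shift scheduling:** The passage from intervals to flows goes back to [Veinott and Wagner, 1962]. [Even *et al.*, 2002] give a bicriteria $N^\epsilon$-approximation for UDIF. Under our assumption, the relaxation in that result cannot be removed. An undirected relative of UDIF is studied in [Hajiaghayi *et al.*, 2011].

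**Ideas used from elsewhere:** Giving a label an edge whose cost equals its capacity follows [Chakrabarty *et al.*, 2011]. Certifying values by matching them to a sorted table is the idea behind lookup arguments [Gabizon and Williamson, 2020], and it is related to memory checking [Blum *et al.*, 1994]. Our permutation test is a relative of long-code tests [Bellare *et al.*, 1998], and its analysis uses the linearity test of [Blum *et al.*, 1993]. The code is that of [Sipser and Spielman, 1996]. Encoding $k$ long variables coordinate by coordinate is familiar from parameterized inapproximability [Guruswami *et al.*, 2024].

## 2 Theoretical results

We use the single-day form of MSD. The input is a 0/1 matrix $M$ whose ones are consecutive in each column, and a positive integer vector $y$. In all our instances $Mx=y$ has a nonnegative integer solution, and the goal is such a solution with the fewest nonzero entries.

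We consider two more problems. *Fixed-charge transportation* asks for a cheapest set of uncapacitated edges, in a bipartite graph, that can ship given supplies to given demands. *Undirected single-pair capacitated network design* asks for a cheapest subgraph of an undirected graph that supports a flow of a given value between two given vertices. Throughout, $N$ is the input length with all numbers written in unary, and logarithms are binary.

**Theorem 2.1** *There is a constant $c>0$ with the following property. If one of MSD, UDIF, MECF, fixed-charge transportation and undirected single-pair capacitated network design has a polynomial-time $N^c$-approximation, then FPT = W[1], and even FPT = W[SAT].*

We reduce from a form of nondeterministic computation with $O(k\log n)$ bits of memory, as studied in [Bodlaender *et al.*, 2021]. A *register program* of size $n$ with $k$ registers is a sequence of $m\le n$ instructions $(j_t,R_t)$, where $j_t\in[k]$ and $R_t\subseteq\{0,\dots,n-1\}^4$.

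A *configuration* $(z,x_1,\dots,x_k)\in\{0,\dots,n-1\}^{k+1}$ consists of an accumulator and the register contents. Instruction $t$ may replace $(z,x_{j_t})$ by $(z',x')$ whenever $(z,x_{j_t},z',x')\in R_t$. A *run* starts from the zero configuration and executes all instructions in order.

**Theorem 2.2** *There is a constant $C$ with the following property. Given a register program with $k$ registers and size $n\ge 2^{(2k)^{Ck}}$, one can construct in time $n^{O(1)}$ an acyclic MECF instance and integers $\Phi,W$ such that:*

1. *If the program has a run, there is a maximum flow of value $\Phi$ and cost at most $W$.*
2. *Otherwise, there is no flow of value $\Phi$ and cost at most $nW$.*

*All numbers are integers bounded by $n^{O(1)}$. The exponents do not depend on $k$.*

The construction is given in Section 3. Its analysis is completed in Appendices B and C.

**Claim 1** *Those instances of Theorem 2.2 that admit a flow of value $\Phi$ can be transformed, in time $n^{O(1)}$, into instances of each of the other four problems, with a gap of at least $n/2$.*

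The proof is in Appendix A.

*Proof of Theorem 2.1.* All these instances have $N\le n^{C'}$ for an absolute constant $C'$. Put $c=1/(2C')$. Given a register program, increase its size to $2^{(2k)^{Ck}}$ if necessary, and apply Theorem 2.2. If the maximum flow is less than $\Phi$, there is no run. Otherwise an $N^c$-approximation decides whether there is one, since $N^c\le\sqrt n<n/2$. The total time is $f(k)\,n^{O(1)}$.

A program for $k$-Clique first guesses $k$ vertices. Then, for each pair, it copies one vertex to the accumulator and tests adjacency with the other. This gives FPT = W[1].

The complete problem for W[SAT] asks whether a Boolean formula has a satisfying assignment with exactly $k$ ones [Downey and Fellows, 1999]. A program guesses the positions of the ones in increasing order. It then evaluates a polynomial-size branching program for the formula, keeping its state in the accumulator and scanning the registers for each variable that is read. □

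## 3 The reduction

### 3.1 Layered networks

A *layered network* consists of sets of *states* $V_1,\dots,V_L$, allowed *transitions* between consecutive sets, and a *weight* $\kappa_j$ for each layer. The weights are powers of two. Put $\Phi=\max_j\kappa_j$ and $W=L\Phi$.

Each state $y\in V_j$ becomes an edge $(y_{\rm in},y_{\rm out})$ whose capacity and cost are both $\Phi/\kappa_j$. Each transition $(y,y')$ becomes an edge $(y_{\rm out},y'_{\rm in})$. The source has a single edge to an auxiliary vertex, which is joined to $y_{\rm in}$ for all $y\in V_1$. For all $y\in V_L$, the vertex $y_{\rm out}$ is joined to the sink. All edges other than the state edges have cost 0 and capacity $\Phi$.

Path decomposition gives two facts.

* **(F1)** A random path whose $j$th state is uniform on $\kappa_j$ states, for every $j$, gives a flow of value $\Phi$ and cost $W$. An integral flow of that value exists on the same edges.
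* **(F2)** A flow of value $\Phi$ and cost at most $nW$ gives a random path in which each state of $V_j$ has probability at most $1/\kappa_j$, and at most $nL\kappa_j$ states of $V_j$ occur.

### 3.2 Two graphs and the parameters

The first graph supplies the parity checks. By [Capalbo *et al.*, 2002] there are constants $d\ge2$ and $\alpha>0$ with the following property. For every large power of two $b$, one can construct in polynomial time $b/2$ subsets of $[b]$, called *checks*, such that each *position* $i\in[b]$ lies in at most $d$ checks, and each set $S$ of at most $\alpha b$ positions meets at least $3d|S|/4$ checks. Counting incidences shows that

$$\text{if } |S|\le\alpha b,\text{ then at least } |S| \text{ checks contain exactly one position of } S. \tag{1}$$

The second graph has no approximate symmetries.

**Lemma 3.1** *Let $Q=2^\ell$ be a sufficiently large power of four. There is a $\sqrt Q$-regular bipartite graph $\Gamma$ between two copies of $\mathbb Z_Q$ such that:*

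1. *Two distinct vertices on the same side have at most $\ell$ common neighbors.*
2. *For all maps $g,g':\mathbb Z_Q\to\mathbb Z_Q$, fewer than $3Q\ell$ edges have the form $(g(u),g'(v))$, where $(u,v)$ is an edge different from $(g(u),g'(v))$.*

The proof is in Appendix B. For $A,B\in\mathbb Z_Q^b$ we write $A\sim B$ if $(A_i,B_i)$ is an edge of $\Gamma$ for every $i$.

A small constant $\delta\le1/(4d+8)$ and a large constant $q_0$ are fixed in Appendix C. Choose the parameters as follows.

* $q$ is the least power of two with $q\ge\max(k^2,q_0)$.
* $Q=q^{2(d+2)}$ and $\ell=\log Q$.
* $b$ is the least power of two with $2^{\delta b\ell}\ge15n^2$.

If $C$ is large enough, the hypothesis on $n$ gives

$$q^k\le b,\qquad 2^{Q^2}\le n,\qquad q^{b/2}\ge n,\qquad b\ell=O(\log n).$$

In particular, $\Gamma$ can be found by exhaustive search.

### 3.3 Memories, samples and tables

Consider the code of all vectors in $\mathbb F_q^b$ whose entries sum to zero on every check. It has at least $q^{b/2}$ words, and by (1) its distance exceeds $\alpha b$. Fix an injection ${\rm Enc}$ from $\{0,\dots,n-1\}$ into the code, with ${\rm Enc}(0)=0$. Fix distinct $\lambda_1,\dots,\lambda_k\in\mathbb F_q$, and let $P_1,\dots,P_k$ be their Lagrange polynomials. From now on, "polynomial" means a polynomial over $\mathbb F_q$ of degree less than $k$.

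The *memory* of a configuration is the tuple $\mu=(\mu_1,\dots,\mu_b)$ with

$$\mu_i=\sum_{j=1}^k{\rm Enc}(x_j)_i\,P_j .$$

Thus $\mu_i(\lambda_j)={\rm Enc}(x_j)_i$, and $\sum_{i\in e}\mu_i=0$ for every check $e$. Two distinct memories differ in more than $\alpha b$ positions.

A *sample* $\omega$ consists of the following elements of $\mathbb F_q$:

* a point $r_i$ and a value $v_i$ for each position $i$;
* a point $r_e$ for each check $e$, and values $v_{ie}$ for $i\in e$, subject to $\sum_{i\in e}v_{ie}=0$.

There are $K=q^{3b/2}$ choices for the points. For each choice, a memory $\mu$ has a *true sample*, given by $v_i=\mu_i(r_i)$ and $v_{ie}=\mu_i(r_e)$.

Fix an instruction $(j,R)$ and a *move* $\theta=(z,x,z',x')\in R$. To *update* a sample by $\theta$, add $({\rm Enc}(x')-{\rm Enc}(x))_i\,P_j(r)$ to each value of position $i$, where $r$ is the point of that value. The result is again a sample.

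A *record* is a list of $d+2$ pairs in $\mathbb F_q^2$. We identify the $Q$ records with the elements of $\mathbb Z_Q$. A record *lies on* a polynomial $f$ if $f(r)=v$ for each of its pairs $(r,v)$. Given $\omega$ and $\theta$, the record $\rho_i$ of position $i$ lists

$$(r_i,v_i),\qquad(\lambda_j,{\rm Enc}(x)_i),\qquad(r_e,v_{ie})\ \text{ for } e\ni i,$$

and is padded by repeating the first pair.

A *table* is a sequence $\tau=(\tau_1,\dots,\tau_b)$ of polynomials that is nondecreasing in some fixed order. Since $q^k\le b$, there are at most $4^b$ tables. This bound is the source of the compression: sorting a memory makes it short enough to be part of a state.

### 3.4 The layers

Each instruction contributes 14 layers. Their states use three *contexts*:

$$c_1=(\omega,\theta,\tau,w),\qquad c_2=(\theta,\tau),\qquad c_3=(\omega^*,\theta,\tau,w^*).$$

Here $\omega,\omega^*$ are samples, $\theta=(z,x,z',x')$ is a move of the instruction, and $\tau$ is a table. The vectors $w,w^*\in\mathbb Z_Q^b$ consist of records such that $w_a$ and $w_a^*$ lie on $\tau_a$ for every $a$. Let $\rho$ and $\rho^*$ be the vectors of records given by $(\omega,\theta)$ and $(\omega^*,\theta)$.

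In the table below, $A_\nu,B_\nu,X_\nu,Y_\nu$ range over $\mathbb Z_Q^b$. We put $K_1=K_3=K$ and $K_2=1$.

| Layer | State | Weight |
|---|---|---|
| 1 (main layer) | $(z,\omega)$ | $K$ |
| 2 | $c_1$ | $K$ |
| 3 | $(c_1,A_1)$ | $KQ^b$ |
| $3\nu+1$, for $\nu=1,2,3$ | $(c_\nu,A_\nu,X_\nu)$ | $K_\nu Q^b$ |
| $3\nu+2$, for $\nu=1,2,3$ | $(c_\nu,B_\nu,X_\nu)$ | $K_\nu Q^{3b/2}$ |
| $3\nu+3$, for $\nu=1,2,3$ | $(c_\nu,B_\nu,Y_\nu)$ | $K_\nu Q^b$ |
| 13 | $(c_3,Y_3)$ | $KQ^b$ |
| 14 | $c_3$ | $K$ |

Table 1: The layers of one instruction.

A transition within these layers preserves every symbol that occurs in both states, including the symbols inside contexts and moves. It must also satisfy whichever of the following conditions concerns its two states:

$$A_\nu\sim B_\nu,\qquad X_\nu\sim Y_\nu,$$

$$(A_2,X_2)=(B_1+\rho,\ Y_1+w),\qquad (A_3,X_3)=(B_2+\rho^*,\ Y_2+w^*). \tag{2}$$

From $c_3$ there is one transition. It leads to the state of the next main layer that consists of $z'$ and of $\omega^*$ updated by $\theta$.

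The first main layer contains only the states in which $z$ and all values are zero. A last main layer follows the last instruction. Thus $L=14m+1\le15n$. Every state has a description of $O(b\ell)$ bits, so the network has size $n^{O(1)}$ and can be built in that time.

### 3.5 Completeness

Fix a run. Consider one instruction, with its move $\theta$ and the memory $\mu$ before it. Let $\tau$ be the sorted version of $\mu$, and fix a permutation $\varphi$ with $\tau_{\varphi(i)}=\mu_i$.

The path enters with the true sample $\omega$ of $\mu$ at uniformly random points. Let $\omega^*$ be the true sample of $\mu$ at fresh uniformly random points. Put $w_{\varphi(i)}=\rho_i$ and $w^*_{\varphi(i)}=\rho_i^*$. Choose $A_1$ uniformly, choose each $B_\nu$ as a uniform neighbor of $A_\nu$, and define $A_2,A_3$ by (2). Finally put

$$X_{\nu,\varphi(i)}=A_{\nu,i},\qquad Y_{\nu,\varphi(i)}=B_{\nu,i}.$$

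All transitions are allowed. Since $\Gamma$ is regular, each $(A_\nu,B_\nu)$ is uniform on $Q^{3b/2}$ pairs and independent of $c_\nu$. Hence each layer is uniform on as many states as its weight. The path leaves with a uniformly random true sample of the new memory. By (F1), this proves part 1 of Theorem 2.2.

### 3.6 Soundness

Write $h(\cdot)=H(\cdot)/(b\ell)$ for normalized Shannon entropy. The key lemma says that a near-bijection which preserves $\sim$ with nearly full entropy is essentially a permutation of the coordinates.

**Lemma 3.2** *Let $A,B,X,Y$ be random vectors in $\mathbb Z_Q^b$ with $A\sim B$ and $X\sim Y$. Let $\gamma\ge(\log\ell)/\ell$ and $\epsilon=\sqrt\gamma$, and suppose that*

$$h(A,B),\ h(X,Y)\ge\tfrac32-\gamma,\qquad h(X\mid A),\ h(Y\mid B)\le\gamma .$$

*Then there is a partial injection $\varphi$ from $[b]$ to $[b]$, determined by $(A,B,X,Y)$, such that*

$$h(\varphi)=O(\gamma),\qquad \mathbb E|{\rm dom}\,\varphi|\ge b-O(\epsilon b),$$

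*and $(A_i,B_i)=(X_{\varphi(i)},Y_{\varphi(i)})$ for all $i\in{\rm dom}\,\varphi$. The implied constants are absolute.*

The proof is in Appendix B. The lemma remains true if all entropies in it are conditioned on a context. To see this, apply it to each value of the context, taking for $\gamma$ the sum of $(\log\ell)/\ell$ and the four nonnegative defects. Then average, using the concavity of the square root.

A configuration with accumulator $z$ and memory $\mu$ *explains* a main state $(z,\omega)$ if $v_i=\mu_i(r_i)$ for all but at most $\alpha b/16$ positions. Consider a random path through the layers of one instruction and the following main layer. Call it *balanced* if, in each of these layers, its entropy is within $\delta b\ell$ of the logarithm of the weight.

**Lemma 3.3** *There are constants $\beta$, $\delta$ and $q_0$, with $0<\delta\le\beta/2$, for which the following holds. Let $\mathcal L$ be a set of at most $2^{\beta b\ell}$ configurations reachable after $t-1$ instructions. Take a balanced path for instruction $t$ whose first state is always explained by a member of $\mathcal L$. Then some configuration reachable after $t$ instructions explains the last state with probability at least $2^{-\beta b\ell/2}$.*

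The proof is in Appendix C.

*Proof of Theorem 2.2, part 2.* Suppose there is a flow of value $\Phi$ and cost at most $nW$, and take the random path of (F2). Put $\eta=2^{-\delta b\ell}$, so that $nL\le1/\eta$. After conditioning on any event of probability at least $\eta$, the path is balanced for every instruction.

We construct sets $\mathcal L_t$ of at most $2^{\beta b\ell}$ configurations reachable after $t$ instructions. They have the property that the main state after instruction $t$ is explained by a member of $\mathcal L_t$ with probability at least $1-t\eta$. The set $\mathcal L_0$ consists of the zero configuration.

Given $\mathcal L_{t-1}$, start with $\mathcal L_t$ empty. Consider the event that the state before instruction $t$ is explained by $\mathcal L_{t-1}$ and the state after it is not explained by $\mathcal L_t$. While this event has probability at least $\eta$, condition on it, apply Lemma 3.3, and add the resulting configuration to $\mathcal L_t$.

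Each addition lowers the probability of the event by at least $\eta\,2^{-\beta b\ell/2}\ge2^{-\beta b\ell}$. So the process stops with $|\mathcal L_t|\le2^{\beta b\ell}$, and $\mathcal L_t$ has the required property. Since $m\eta<1$, the set $\mathcal L_m$ is nonempty. Hence the program has a run. □

## 4 Conclusions

Unless FPT = W[1], the best polynomial-time ratio for shift design is a fixed power of the input length, already for a single day with exactly coverable demand. The same is true of fixed-charge flow. The hard instances use an arbitrary family of shifts, so the theorem does not cover instances with only a few shift types.

It remains open whether P ≠ NP suffices. Our memory needs $q^k\le b$ and therefore holds only slightly more than $\log N$ bits, so a different construction would be required. The correct exponent is also open.

## A The relation between MECF, UDIF and MSD

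We prove Claim 1.

*Transportation.* We use the standard elimination of capacities [Ahuja *et al.*, 1993]. Give both ends of a state edge the capacity of that edge, and give the auxiliary vertex capacity $\Phi$. For flows of value $\Phi$, these vertex capacities are equivalent to the edge capacities.

Replace each vertex $u$ other than the source and the sink by a supply vertex $u^+$ and a demand vertex $u^-$, both with amount equal to the capacity of $u$. Add a free edge $(u^+,u^-)$. The source becomes a supply of $\Phi$, and the sink a demand of $\Phi$. Each edge $(u,v)$ becomes an uncapacitated edge $(u^+,v^-)$ of the same cost.

The edge $(u^+,u^-)$ carries the unused capacity of $u$. So transportation plans correspond to flows of value $\Phi$, at equal cost.

*UDIF.* Let $F$ be the number of free edges in the transportation instance. Replace every edge of cost $p>0$ by a path of $Fp$ edges. A plan of cost $p$ now uses between $Fp$ and $Fp+F$ edges. The optimum is therefore at most $2FW$ if there is a run, and more than $nFW$ otherwise. Joining a source to the supplies and the demands to a sink gives a UDIF instance.

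*MSD.* Order the vertices of this graph topologically, leaving out the source and the sink, with all supplies first and all demands last. Place a timeslot between every two consecutive vertices. Its requirement is the net supply of the vertices before it, which is positive. Each edge becomes the shift that covers the timeslots between its ends.

The equations $Mx=y$ prescribe the flow across every prefix of the order. They are thus equivalent to the flow conservation equations. Used shifts correspond to used edges.

*Undirected design.* We use a cut gadget in the manner of [Chakrabarty *et al.*, 2013]. Let $s$ and $t$ be the source and the sink of the layered network. Making the state edges undirected changes nothing, since no other edge leaves $y_{\rm in}$ or enters $y_{\rm out}$.

Double the capacities of the state edges. Replace each free edge $(u,v)$ by three free undirected edges $uv$, $sv$ and $ut$, each of capacity $\Phi$. These three contribute $3\Phi$ to an $s$–$t$ cut that $(u,v)$ crosses in the forward direction, and $\Phi$ to any other $s$–$t$ cut. If there were $F'$ free edges, the requirement $(F'+2)\Phi$ is therefore met exactly when the chosen state edges support a flow of value $\Phi$. □

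## B The permutation test

### Proof of Lemma 3.1

Split each side into $\sqrt Q$ blocks of size $\sqrt Q$. Between each left block and each right block, place an independent uniformly random perfect matching. Since $(s-j)!/s!\le(e/s)^j$, any $j$ specified pairs are all edges with probability at most $(e/\sqrt Q)^j$.

Property 1 fails with probability at most $2Q^2\binom Q\ell(e^2/Q)^\ell\le2Q^2(e^3/\ell)^\ell$, which tends to zero.

Suppose property 2 fails for $g,g'$. For each of $3Q\ell$ image edges, choose a preimage edge different from it. These preimages are distinct. Hence each (preimage, image) pair shares an edge with at most two other pairs, and we can select $Q\ell$ pairs consisting of $2Q\ell$ distinct edges. The selection is determined by $g$, $g'$ and the preimages. So the probability of failure is at most

$$Q^{2Q}\binom{Q^2}{Q\ell}\left(\frac{e^2}{Q}\right)^{Q\ell}\le\left(\frac{4e^3}{\ell}\right)^{Q\ell},$$

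which also tends to zero. □

### Proof of Lemma 3.2

We may assume $\epsilon\le1/8$, since otherwise the empty map will do. Write $\iota=I/(b\ell)$ for normalized mutual information. For a possibly random set $R\subseteq[b]$, the symbol $X_R$ denotes $R$ together with the coordinates of $X$ in $R$. A random subset of $[b]$ has $h\le1/\ell\le\gamma$. We use the following inequality, also in conditional form and with $Z=Z'$:

$$\iota(Z;Z')\le\iota(U;U')+h(Z\mid U)+h(Z'\mid U'). \tag{3}$$

Since $\Gamma$ has degree $\sqrt Q$, each of $A,B,X,Y$ has $h\ge1-\gamma$. It follows that $h(A\mid X)$ and $h(B\mid Y)$ are at most $2\gamma$.

**Step 1: two copies.** Fix $S\subseteq[b]$, and put $p=|S|/b$. Let $Z$ be any variable with $h(Z\mid B)=O(\gamma)$. It is constant until Step 5.

Let $(A',X')$ be a conditionally independent copy of $(A,X)$ given $(B,Y,Z,A_S)$. Put $T=\{a:X_a=X_a'\}$ and $p'=\mathbb E|T|/b$. We claim that

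$$p'=p\pm O(\gamma),\qquad\iota(X;X'\mid A_S)=O(\gamma). \tag{4}$$

We have $h(B,Y,Z,A_S)\le1+p/2+O(\gamma)$. Hence $h(A,X\mid B,Y,Z,A_S)\ge(1-p)/2-O(\gamma)$, and

$$h(A,B,X,Y,A',X')\ge2-p/2-O(\gamma).$$

Given $X$ and $X'$, the coordinate $Y_a$ has at most $\sqrt Q$ possible values for $a\in T$. By Lemma 3.1(1), it has at most $\ell$ possible values for $a\notin T$. So the left side is at most $h(X,X')+p'/2+O(\gamma)$, which gives

$$h(X,X')\ge2-(p+p')/2-O(\gamma).$$

On the other hand, $h(X,X')\le2-p'+O(\gamma)$ by the definition of $T$. Also $h(X,X')\le h(A,A')+2\gamma\le2-p+2\gamma$, because $A_S=A'_S$.

Together these bounds give $p'=p\pm O(\gamma)$ and $h(X,X')\ge2-p-O(\gamma)$. Thus $h(X,X'\mid A_S)\ge2-2p-O(\gamma)$, while $h(X\mid A_S)$ and $h(X'\mid A_S)$ are at most $1-p+\gamma$. This proves (4). By (3) we also get $h(X_T\mid A_S)=O(\gamma)$.

**Step 2: predictable coordinates.** Put $\Pi_a=(A_S,X_{<a})$ and $s_a=-\log\Pr[X_a\mid\Pi_a]$, evaluated at the actual outcome. Define

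$$D_S=\{a:s_a\le\epsilon\ell\}.$$

This set is a function of $(A,X)$. We claim that

$$\mathbb E|D_S|=|S|\pm O(\epsilon b),\qquad h(X_{D_S}\mid A_S)=O(\epsilon). \tag{5}$$

For any event $G$ we have $\Pr[X_a\mid\Pi_a]\ge\Pr[G\mid\Pi_a]\Pr[X_a\mid\Pi_a,G]$. Since $u\log(1/u)\le1$ on $[0,1]$, this gives

$$\mathbb E[1_Gs_a]\le\Pr[G]\,H(X_a\mid\Pi_a,G)+1. \tag{6}$$

For $G=\{a\in T\}$, the right side is at most

$$\Pr[G]\,H(X_a\mid\Pi_a,T,G)+I(X_a;T\mid\Pi_a)+1.$$

Sum over $a$ and apply the chain rule:

$$\mathbb E\sum_{a\in T}s_a\le H(X_T\mid A_S,T)+H(T)+b=O(\gamma b\ell).$$

Hence $\mathbb E|T\setminus D_S|=O(\epsilon b)$. Next, apply (6) with $G=\{a\notin D_S\}$ to obtain

$$(1-p-\gamma)b\ell\le H(X\mid A_S)=\sum_a\mathbb E s_a\le\epsilon b\ell+(b-\mathbb E|D_S|)\ell+b.$$

So $\mathbb E|D_S|\le pb+O(\epsilon b)$. With (4), it follows that $D_S$ and $T$ differ in $O(\epsilon b)$ elements in expectation. This proves (5).

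Define $D'_S$ in the same way from $(B,Y)$. By symmetry it satisfies the analogue of (5).

**Step 3: disjoint sets predict disjoint sets.** Let $S$ and $S'$ be disjoint. Each pair $(A_i,B_i)$ has $Q^{3/2}$ possible values, and $h(A,B)\ge3/2-\gamma$. Therefore $\iota(A_S,B_S;A_{S'},B_{S'})\le\gamma$.

For any random set $R$ we have $h(X_R)\ge\mathbb E|R|/b-\gamma$ and $h(X_R\mid Y_R)\le\mathbb E|R|/(2b)$.

* For $R=D_S\cap D_{S'}$, inequalities (3) and (5) give $h(X_R)=O(\epsilon)$.
* For $R=D_S\cap D'_{S'}$, they give $\iota(X_R;Y_R)=O(\epsilon)$.

In both cases $\mathbb E|R|=O(\epsilon b)$.

Now compare sizes using (5). The following statements hold up to $O(\epsilon b)$ elements in expectation, uniformly over the sets involved.

* $D_S=D'_S$, because both are the complement of $D_{[b]\setminus S}$.
* If $S_1,\dots,S_4$ partition $[b]$, then $D_{S_1},\dots,D_{S_4}$ partition $[b]$.
* For such a partition, $D_{S_1\cup S_2}=D_{S_1}\cup D_{S_2}$. Indeed, the left side avoids $D_{S_3}$ and $D_{S_4}$ and has the right size. The same holds for any two parts.

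**Step 4: one position is responsible.** For each outcome and each $a$, define Boolean functions of $S$ by $f_a(S)=1[a\in D_S]$ and $f'_a(S)=1[a\in D'_S]$. Distances between such functions refer to a uniform $S$.

Choose independent uniform sets $U,V\subseteq[b]$, and consider the four cells of their Venn diagram. Call the choice *good* if $f_a=1$ on exactly one cell, and the value of $f_a$ on each union of two cells is the sum of its values on those cells. Let $\eta_a$ be the probability of a bad choice. By Step 3, $\mathbb E\sum_a\eta_a=O(\epsilon b)$. A good choice satisfies

$$f_a(U\triangle V)=f_a(U)\oplus f_a(V),\qquad f_a(U)+f_a([b]\setminus U)=1,\qquad f_a(U\cap V)=f_a(U)f_a(V).$$

A Boolean function that fails the first identity with probability at most $\eta_a$ is within distance $\eta_a$ of a parity $\chi_J(S)=|S\cap J|\bmod2$ [Blum *et al.*, 1993; Bellare *et al.*, 1996].

If $J$ is empty, the second identity forces $\eta_a\ge1/3$.

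Suppose $|J|\ge2$, and fix two elements of $J$. With probability $9/16$, both lie outside $U\cap V$. Given $U\cap V$ and the cells of all other elements, the pair $(\chi_J(U),\chi_J(V))$ then takes each of its four values with probability at least $2/9$. So $\chi_J(U)\chi_J(V)\ne f_a(U\cap V)$ with probability at least $1/8$. The third identity now forces $3\eta_a\ge1/8$.

Consequently $f_a$ is always within distance $24\eta_a$ of a function $S\mapsto1[i\in S]$. Let $\psi(a)$ be the least $i$ that minimizes this distance, and define $\psi'(a)$ from $f'_a$ in the same way.

The distance between $f_a$ and $f'_a$ is $O(\epsilon)$ on average, and the functions $1[i\in S]$ for distinct $i$ are at distance $1/2$. So $\psi$ and $\psi'$ agree on all but $O(\epsilon b)$ arguments in expectation. Let $\Psi$ be their common restriction to the set where they agree.

**Step 5: $\Psi$ has small entropy.** The map $\psi$ is a function of $(A,X)$, and $\psi'$ is a function of $(B,Y)$. So $h(\Psi\mid X)$ and $h(\Psi\mid B)$ are $O(\gamma)$.

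Apply Step 1 with $S=\emptyset$ and $Z=\Psi$. Then $\iota(X;X')=O(\gamma)$, and $(X',\Psi)$ has the same law as $(X,\Psi)$. By (3), $h(\Psi)=O(\gamma)$.

**Step 6: $\Psi$ is nearly onto.** Now let $S$ be uniformly random and independent of everything else. Put

$$R=\{a\in{\rm dom}\,\Psi:\ a\in D_{S\cup\{\Psi(a)\}}\cap D'_{S\cup\{\Psi(a)\}}\},\qquad\Lambda=(S,\Psi,R).$$

The set $S\cup\{i\}$ is uniform among the sets containing $i$. Hence Step 4 gives $\mathbb E|R|\ge b-O(\epsilon b)$. The definition of the sets $D$ and $D'$ gives the following property.

> (∗) For $a\in R$, the value $X_a$ belongs to a list of at most $Q^\epsilon$ values determined by $(\Lambda,A_S,A_{\Psi(a)},X_{<a})$. The value $Y_a$ belongs to such a list determined by $(\Lambda,B_S,B_{\Psi(a)},Y_{<a})$.

By the chain rule, $h(X\mid\Lambda,A_{S\cup{\rm im}\,\Psi})=O(\epsilon)$. By Step 5 and the independence of $S$, we have $h(X\mid\Lambda)\ge1-O(\gamma)$. So $\mathbb E|S\cup{\rm im}\,\Psi|\ge b-O(\epsilon b)$. Since $S$ is independent of $\Psi$, it follows that

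$$\mathbb E|{\rm im}\,\Psi|\ge b-O(\epsilon b).$$

**Step 7: the coordinates are equal.** Call $a\in{\rm dom}\,\Psi$ a *mismatch* if $(X_a,Y_a)\ne(A_{\Psi(a)},B_{\Psi(a)})$. Put $\Omega_a=(\Lambda,A_S,B_S,X_{<a},Y_{<a})$. Since $H(A_S,B_S\mid S)\le\frac34b\ell$,

$$\sum_aH(X_a,Y_a\mid\Omega_a)=H(X,Y\mid\Lambda,A_S,B_S)\ge(\tfrac34-O(\gamma))\,b\ell. \tag{7}$$

Fix a value of $\Omega_a$. We bound the conditional entropy of $(X_a,Y_a)$ in three cases.

* If $a\notin R$, it is at most $3\ell/2$.
* If $a\in R$ and $\Psi(a)\in S$, it is at most $2\epsilon\ell$ by (∗).
* If $a\in R$ and $i=\Psi(a)\notin S$, then (∗) gives $X_a=g(A_i)$ and $Y_a=g'(B_i)$, where $g$ and $g'$ each range over at most $Q^\epsilon$ fixed maps. By Lemma 3.1(2), a mismatch places $(X_a,Y_a)$ in a fixed set of at most $3Q^{1+2\epsilon}\ell\le Q^{4/3}$ edges. So the entropy is at most $1+(3/2-\pi/6)\ell$, where $\pi$ is the conditional probability of a mismatch.

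In expectation, the first case occurs for $O(\epsilon b)$ indices and the third for at most $b/2$ indices. Comparison with (7) shows that the expected number of mismatches in the third case is $O(\epsilon b)$. So the expected number of all mismatches with $\Psi(a)\notin S$ is $O(\epsilon b)$. As $S$ is independent of the outcome, the expected total number of mismatches is exactly twice this.

Finally, let $\varphi(i)$ be the least $a\in\Psi^{-1}(i)$ that is not a mismatch, if there is one. This map is injective, and it is determined by $\Psi$ and a subset of $[b]$. By Steps 5 to 7 it has all the required properties. □

## C The analysis of one instruction

We prove Lemma 3.3. Put $\gamma=\delta+(\log\ell)/\ell$ and $\epsilon=\sqrt\gamma$. The implied constants below may depend on $d$ and $\alpha$, but not on $\beta$, $\delta$ or $q_0$. We write $\approx$ for equality up to $O(\gamma)$. Recall that $\log n\le\delta b\ell$.

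**Step 1: Lemma 3.2 applies three times.** There are at most $n^4 4^b$ contexts $c_2$, so $h(c_2)\approx0$. Since the path is balanced, we have for $\nu=1,2,3$

$$h(A_\nu,X_\nu\mid c_\nu)\approx1,\qquad h(B_\nu,X_\nu\mid c_\nu)\approx\tfrac32,\qquad h(B_\nu,Y_\nu\mid c_\nu)\approx1.$$

Layers 3 and 13 give $h(A_1\mid c_1)\approx1$ and $h(Y_3\mid c_3)\approx1$.

For a fixed $\nu$, drop the index and the conditioning on $c_\nu$. The displayed estimates and the degree of $\Gamma$ yield two chains of implications:

$$h(A)\approx1\ \Rightarrow\ h(X\mid A)\approx0\ \Rightarrow\ h(A,B)\approx\tfrac32\ \Rightarrow\ h(B)\approx1\ \Rightarrow\ h(Y\mid B)\approx0,$$

$$h(Y)\approx1\ \Rightarrow\ h(B\mid Y)\approx0\ \Rightarrow\ h(X,Y)\approx\tfrac32\ \Rightarrow\ h(X)\approx1\ \Rightarrow\ h(A\mid X)\approx0.$$

The first chain applies for $\nu=1$, and the second for $\nu=3$. The context $c_2$ is part of both $c_1$ and $c_3$. So (2) gives

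$$h(A_2\mid c_2)\ge h(B_1\mid c_1)\approx1,\qquad h(Y_2\mid c_2)\ge h(X_3\mid c_3)\approx1.$$

Thus both chains apply for $\nu=2$. Using (2) again,

$$h(B_1\mid Y_1,c_1)\le h(A_2\mid X_2,c_2)\approx0,\qquad h(X_3\mid A_3,c_3)\le h(Y_2\mid B_2,c_2)\approx0.$$

It follows that $h(Y_1\mid c_1)\approx1$ and $h(A_3\mid c_3)\approx1$. Hence both chains apply for all three values of $\nu$. Lemma 3.2 gives partial injections $\varphi_1,\varphi_2,\varphi_3$ with $h(\varphi_\nu\mid c_\nu)\approx0$.

**Step 2: both samples come from one tuple of polynomials.** For $i$ in the domains of both $\varphi_1$ and $\varphi_2$, equation (2) gives

$$Y_{1,\varphi_2(i)}-Y_{1,\varphi_1(i)}=\rho_i-w_{\varphi_2(i)}. \tag{8}$$

Let $\Delta$ be the number of such $i$ with $\varphi_1(i)\ne\varphi_2(i)$. Both maps are injective, so at least $\Delta/3$ of the corresponding pairs $\{\varphi_1(i),\varphi_2(i)\}$ are disjoint. Given $(c_1,\varphi_1,\varphi_2)$, equation (8) therefore leaves at most $Q^{b-\Delta/3}$ values for $Y_1$. But $h(Y_1\mid c_1,\varphi_1,\varphi_2)\approx1$, so $\mathbb E\Delta=O(\gamma b)$. For the remaining $i$ in both domains, (8) says that $\rho_i=w_{\varphi_2(i)}$.

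In the same way, for $i$ in the domains of both $\varphi_2$ and $\varphi_3$,

$$Y_{2,\varphi_3(i)}-Y_{2,\varphi_2(i)}=\rho_i^*-w^*_{\varphi_3(i)}.$$

Since $h(Y_2\mid c_3)=h(X_3\mid c_3)\approx1$, the same argument gives $\rho_i^*=w^*_{\varphi_2(i)}$ for all but $O(\epsilon b)$ positions in expectation.

Put $\sigma_i=\tau_{\varphi_2(i)}$, and $\sigma_i=0$ outside the domain of $\varphi_2$. Let $F$ be the set of positions $i$ for which $\rho_i$ or $\rho_i^*$ does not lie on $\sigma_i$. We have shown that

$$h(\sigma,\theta)\le h(c_2,\varphi_2)=O(\gamma),\qquad\mathbb E|F|=O(\epsilon b). \tag{9}$$

**Step 3: the points are nearly uniform.** Let $r$ be the vector of all $3b/2$ points of $\omega$. The state $(z,\omega)$ is determined by $z$, $r$, $\sigma$, $F$ and the records of the positions in $F$. Since the path is balanced, (9) gives

$$H(r)\ge\tfrac32b\log q-O(\epsilon b\ell).$$

Suppose a random variable $Z$ assigns a polynomial to each coordinate of $r$. Call a coordinate an *accident* if its polynomial is nonzero and vanishes at its point. A nonzero polynomial has at most $k\le\sqrt q$ roots. Describing first the set of accidents and then the points, we get

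$$H(r\mid Z)\le\tfrac32b+\tfrac32b\log q-\tfrac12(\log q)\,\mathbb E[\text{number of accidents}].$$

As $\ell=2(d+2)\log q$, it follows that

$$\mathbb E[\text{number of accidents}]=O(\epsilon+h(Z))\,b. \tag{10}$$

**Step 4: the old errors disappear.** Take the first configuration in $\mathcal L$ that explains $(z,\omega)$, and let $\mu$ be its memory. Then $h(\mu)\le\beta$. Put $S=\{i:\sigma_i\ne\mu_i\}$.

A position $i\in S$ satisfies $v_i\ne\mu_i(r_i)$, or belongs to $F$, or is an accident for the polynomial $\sigma_i-\mu_i$. By (10) with $Z=(\sigma,\mu)$,

$$\mathbb E|S|\le\alpha b/16+O(\epsilon+\beta)\,b.$$

Fix $\beta$ so small that the right side is at most $\alpha b/8$ for all sufficiently small $\epsilon$. Then $|S|\le\alpha b/2$ with probability at least $3/4$.

On this event, (1) gives at least $|S|$ checks $e$ that contain exactly one position of $S$. For each of them, $\sum_{i\in e}\sigma_i$ is a nonzero polynomial, because $\sum_{i\in e}\mu_i=0$. If $e$ avoids $F$, this polynomial takes the value $\sum_{i\in e}v_{ie}=0$ at $r_e$, so $e$ is an accident. At most $d|F|$ checks meet $F$.

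These polynomials depend on $\sigma$ alone. So (10) applies with $Z=\sigma$, and the resulting bound no longer involves $\beta$ or the initial error $\alpha b/16$:

$$\mathbb E\big[\,|S|\cdot1[|S|\le\alpha b/2]\,\big]=O(\epsilon b).$$

For sufficiently small $\epsilon$, Markov's inequality now shows that the event

$$G=\{\,|S\cup F|\le\alpha b/16\,\}$$

has probability at least $1/2$.

**Step 5: the move is legal.** Suppose $G$ occurs. Let $j$ be the register of the instruction, and let $\theta=(z,x,z',x')$. For $i\notin S\cup F$, the record $\rho_i$ gives

$${\rm Enc}(x)_i=\sigma_i(\lambda_j)=\mu_i(\lambda_j)={\rm Enc}(x_j)_i .$$

The code has distance more than $\alpha b$, so $x=x_j$. Thus $\theta$ is a legal move from the chosen configuration. It leads to a configuration that is reachable after $t$ instructions.

For $i\notin S\cup F$, the record $\rho_i^*$ gives $v_i^*=\mu_i(r_i^*)$. The update changes both sides of this equation by the same amount. So the new configuration explains the last state of the path.

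On $G$, the memory $\mu$ is the only memory within $\alpha b/16$ positions of $\sigma$. Hence the new configuration is a function of $(\sigma,\theta)$.

By (9), $H(\sigma,\theta)\le H_0$ for some $H_0=O(\gamma b\ell)$. The values of $(\sigma,\theta)$ with probability below $2^{-4H_0}$ have total probability at most $1/4$, and there are at most $2^{4H_0}$ other values. So some value occurs together with $G$ with probability at least $2^{-4H_0-2}=2^{-O(\gamma b\ell)}$.

Finally, choose $\delta\le\min(\beta/2,\,1/(4d+8))$ small enough and $q_0$ large enough that $\epsilon$ is as small as Step 4 requires, Lemma 3.1 applies, and the last probability is at least $2^{-\beta b\ell/2}$. None of these choices depends on $k$ or $n$. □
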